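# Voting Rules that Resist Social Influence: Near-Tight Bounds for Random Preferences on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who seeds a message in a social network can change votes, and with them the winner of an election. Work on this form of control takes the voting rule as given. We ask how much protection the choice of rule can offer. We consider two candidates, voters with independent uniform preferences, and an attacker who sees those preferences and starts an independent cascade from $k$ seeds. Let $\mu$ be the largest value such that some lottery over $k$-seed sets reaches each voter with probability at least $\mu$.

We prove that on every undirected $n$-node network, the best balanced monotone rule lets the attacker raise the probability of victory by $\min\{1,\sqrt{k\mu}\}$, up to factors polylogarithmic in $n$. Majority vote in a sampled committee attains this bound. The lower bound comes from one polynomial-time attack that needs only black-box access to the rule. On directed acyclic networks the same formula holds up to a further factor of the depth, and some polynomial dependence on depth is necessary. The bounds extend to any fixed number of candidates, for rules whose outcome depends substantially on where voters rank the target.

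## 1 Introduction

The study of election control began with a question of design: which voting rules are hard to tamper with [2]? Wilder and Vorobeychik [21] introduced a kind of tampering that needs no access to ballots. Their attacker plants a story at a few nodes of a social network, the story spreads, and its readers shift their preferences. For the plurality rule, they proved that the probability of victory is NP-hard to approximate. They also gave approximation algorithms for the margin of victory and found strong attacks in experiments with random preferences, which led them to doubt that hardness protects elections in practice.

This leaves the design question open for social influence. Some rule other than the popular vote might be much safer. A designer who knows the network could give exposed voters less weight, group communities into districts, or discount voting patterns that look like a cascade. The designer could also make the rule so intricate that good attacks are hard to find.

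We determine what all such measures can achieve on undirected networks, up to polylogarithmic factors. Preferences are independent and uniform, which models a close race. The rule may be any monotone function of the votes, so that gaining a vote never hurts a candidate. The attacker's *advantage* is the increase in the target's probability of victory.

The answer depends on the network through one number. Let $\mu$ be the best probability of being reached that a lottery over $k$-seed sets can guarantee to every voter, and let $\gamma=\min\{1,\sqrt{k\mu}\}$.

**Summary of main results:** The first four results concern two candidates.

- On every network, we sample in polynomial time a committee whose majority vote limits the advantage to $O(\gamma\log^2 n)$.
- On every undirected network, every balanced monotone rule allows advantage $\Omega(\gamma/\log^{9/2}n)$. A polynomial-time attack achieves this. Hence neither a more elaborate rule nor computational hardness improves on the committee by more than a polylogarithmic factor.
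- On undirected networks, an attacker who sends independent messages and observes their effects wins almost certainly with $\widetilde O(1/\gamma)$ messages, under any balanced monotone rule. Against the committee, $\widetilde\Omega(1/\gamma)$ messages are needed.
- On directed acyclic networks of depth $L$, the lower bound is $\Omega(\gamma/(L\log^{3/2}n))$. A loss of $\widetilde\Omega(\sqrt L)$ is unavoidable.
- For a fixed number of candidates, the undirected bounds hold for both constructive and destructive control, provided the target's position in the rankings contributes constant variance to the outcome.

## 2 Related work

Our results connect election control on networks with the study of robust Boolean functions. The model of [21] has been extended to scoring rules under threshold diffusion [7] and to richer messages and network edits [6]. These papers approximate the best attack on a given rule. Defenses have been studied in which the defender protects media channels [22], and resilient graph structures have been studied for majority dynamics [23]. To our knowledge, no earlier work optimizes over voting rules against cascade attacks. Our parameter $\mu$ comes from a different problem: it is the randomized max-min fairness objective of Becker et al. [3].

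Without a network, seeding is bribery. Harper's theorem [11] then implies that majority is the most resistant balanced rule (see [12]), and efficient attacks on arbitrary functions are known [9]. Coalitions chosen before the votes are seen obey different bounds [15]. Our main theorem is an approximate analogue of Harper's for every undirected network. The case of a star with one seed is closely related to Margulis's inequality between vertex boundary and total influence [17].

We use several existing ideas. Random restrictions move Fourier weight to the first level, as in [8]. The overlap of two independent copies of a planted set bounds its detectability, as in [1]. From percolation theory we use Hutchcroft's universal tightness argument [13], and Gladkov's three-point inequality [10] with its multi-point extension by Hutchcroft [14]. We derive a spanning-tree form of the latter with explicit constants, since we apply it to about $\log n$ points. For directed networks we use a round-by-round concentration argument of the kind in [18, 19].

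## 3 Problem formulation

The network is a graph $G=(V,E)$ with $n\ge2$ nodes, and the budget is $1\le k\le n$. The voters form a nonempty set $U\subseteq V$. Any other nodes only relay messages. With two candidates, a profile is a vector $x\in\{-1,1\}^U$, where $x_v=1$ means that $v$ prefers the target $c_*$. The profile is uniformly random.

A rule is a nondecreasing function $f:\{-1,1\}^U\to[0,1]$ giving the probability that $c_*$ wins. It is *balanced* if it is $\{0,1\}$-valued and $\mathbb E f=1/2$. It may depend on the network and on $k$.

**Social influence:** Messages follow the independent cascade model [16]. Each edge is live independently with its own probability, and $R(S)$ is the set of nodes reachable from the seeds $S$ along live edges. In an undirected network a live edge can be used in both directions. This gives $R(S)$ the same law as symmetric propagation probabilities do. Every reached voter switches to $c_*$, and we write $x^R$ for the resulting profile. Let $\sigma_v(S)=\Pr[v\in R(S)]$.

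**Objectives:** The attacker sees $x$ but not the live edges. Its advantage is

$$\operatorname{Adv}_k(f)=\mathbb E_x\Big[\max_{|S|\le k}\mathbb E\, f\big(x^{R(S)}\big)\Big]-\mathbb E f .$$

The inner maximization is the probability of victory problem of [21], for a general rule. The designer wants the advantage to be small. Define

$$\mu=\max_{\mathcal D}\ \min_{v\in U}\ \mathbb E_{S\sim\mathcal D}\,\sigma_v(S),\qquad \gamma=\min\{1,\sqrt{k\mu}\},$$

where $\mathcal D$ ranges over lotteries on sets of at most $k$ seeds. Seeding a random voter shows that $\mu\ge1/n$.

For node weights $y$ we write $y(B)=\sum_{v\in B}y_v$. Implicit constants are absolute unless stated otherwise.

## 4 Elections with two candidates

**Theorem 1.** *On every undirected network and for every $k$,*

$$\Omega\Big(\frac{\gamma}{\log^{9/2}n}\Big)\ \le\ \min_{f\text{ balanced}}\operatorname{Adv}_k(f)\ \le\ O(\gamma\log^2 n).$$

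The upper bound is Theorem 2 and the lower bound is Theorem 3. Three examples illustrate the formula.

- With no edges and $U=V$, we have $\mu=k/n$ and $\gamma=\min\{1,k/\sqrt n\}$, as in Harper's theorem.
- If a hub reaches each of the other nodes with probability $p$ and those nodes vote, then $\gamma=\Theta(\min\{1,\sqrt{kp}+k/\sqrt n\})$.
- With $\sqrt n$ disjoint cliques of $\sqrt n$ voters and all edges live, $\gamma=\min\{1,k/n^{1/4}\}$. The best rule withstands about $n^{1/4}$ seeds, although one seed gives constant advantage against the popular vote.

Both directions start from an approximate solution of the game defining $\mu$. The following lemma is a standard use of multiplicative weights, as in [3]. Its proof is in the appendix.

**Lemma 1.** *In randomized polynomial time, with high probability, one can find:*

- *a lottery $\mathcal D$ on sets of at most $k$ seeds that reaches each voter with probability at least $\mu/2$;*
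- *a distribution $u$ on $U$ and a number $\bar\mu\le2\mu$ such that $\sum_vu_v\sigma_v(S)\le\bar\mu$ whenever $|S|\le k$.*

**Algorithm 1: The rule and the attack**

*Committee*$(k)$

1. If $k\bar\mu>1/50$, let $H$ be any single voter and return it.
2. Put each voter $v$ in $H$ independently with probability $\min\{1,ku_v/\bar\mu\}$.
3. If $|H|$ is even, remove a member. Return $H$.

*Attack*$(f,x,k)$

1. Draw $i$ uniformly from $\{1,\dots,\lceil\log_2 2n\rceil\}$. Put each voter in $J$ independently with probability $2^{-i}$.
2. Let $\varphi$ be $f$ with the votes outside $J$ fixed to their values in $x$. Let $a_v=\mathbb E[\varphi(x')x'_v]$ for uniform $x'$.
3. Set $w=a/\|a\|_2$, or any nonnegative unit vector on $U$ if $a=0$.
4. Set $\pi_s=\frac18\big(\Pr_{S\sim\mathcal D}[s\in S]+kw_s^2\big)$ for each node $s$, where $w_s=0$ outside $U$.
5. Put each node $s$ in $\tilde S$ independently with probability $1-e^{-\pi_s}$. Return $\tilde S$ if $|\tilde S|\le k$, and $\emptyset$ otherwise.

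### 4.1 A resistant committee

**Theorem 2.** *On any directed or undirected network, with probability at least $3/4$, majority vote in the set returned by Committee has advantage $O(\gamma\log^2n)$.*

*Proof.* If $k\bar\mu>1/50$, then $\gamma\ge1/10$ and the bound is trivial. Otherwise let $m=k/\bar\mu\ge50$.

Any $k$ voters have $u$-mass at most $\bar\mu$, because they can be seeded. So fewer than $k$ voters have $u_v>1/m$, and their total mass is at most $1/50$. The expected size of $H$ in step 2 therefore lies in $[0.98m,m]$. By Chebyshev's inequality, the size is at least $m/2$ with probability at least $0.9$.

For fixed $S$, the sum $\sum_{v\in H}\sigma_v(S)$ in step 2 has independent terms in $[0,1]$ and mean at most $k$. By the Chernoff bound, it exceeds $b=6k\log_2n$ with probability at most $2^{-b}$. There are at most $n^k$ nonempty seed sets. Hence, with probability at least $31/32$, every seed set reaches at most $b$ members in expectation.

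Suppose both events hold. For each $j\ge1$, the target is exactly $j$ votes short of a majority with probability at most $|H|^{-1/2}$. In that case any seed set succeeds with probability at most $b/j$, by Markov's inequality. The advantage is thus at most

$$\frac{b\,(1+\ln n)}{\sqrt{|H|}}=O\big(\sqrt{k\mu}\,\log^2n\big).\tag{1}$$

∎

### 4.2 An attack on every rule

**Theorem 3.** *On every undirected network, every rule $f$ satisfies*

$$\operatorname{Adv}_k(f)=\Omega\Big(\frac{\gamma\operatorname{Var}(f)}{\log^{9/2}n}\Big).$$

*Given oracle access to $f$, Attack achieves this bound, less an additive $\delta$, in time $\operatorname{poly}(n,1/\delta)$.*

Reaching many influential voters is not enough to prove this. A cascade converts voters in correlated groups, and a rule may cap the effect of each group. We therefore look for a part of the cascade that acts like a small shift in the mean of independent votes. Monotonicity lets us ignore the rest.

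Let $w\ge0$ be a unit vector on $U$, and let $S$ be a random seed set. A *concealed push* along $w$, with strength $g$ and scale $M\ge1$, is a random vector $h\in[0,\sqrt M]^U$, jointly distributed with the cascade, such that:

- **(P1)** $h_v=0$ unless $v\in R(S)$.
- **(P2)** $\mathbb E h_v\ge gw_v/2$ for all $v$.
- **(P3)** $\mathbb E\exp(\langle h,h'\rangle/M)\le1+4g^2/M$, where $h'$ is an independent copy of $h$.

The vector $h$ is used only in the analysis.

**Lemma 2.** *Let $\varphi$ be a rule and $a_v=\mathbb E[\varphi(x)x_v]$. If $S$ is independent of $x$ and carries a concealed push along $w$, then*

$$\mathbb E\,\varphi\big(x^{R(S)}\big)-\mathbb E\varphi\ \ge\ \frac{g\,\langle w,a\rangle^2}{16\sqrt M}.$$

*Proof.* Extend $\varphi$ to the multilinear polynomial $\varphi(y)=\sum_A\hat\varphi(A)y^A$, where $y^A=\prod_{v\in A}y_v$. It is nondecreasing on $[-1,1]^U$, and $\mathbb E_x\varphi(x^R)=\varphi(\mathbf 1_R)$. For $0\le t\le M^{-1/2}$, (P1) gives $th\le\mathbf 1_{R(S)}$. So the gain is at least

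$$\mathbb E\varphi(th)-\varphi(0)=t\langle\mathbb Eh,a\rangle+\sum_{|A|\ge2}\hat\varphi(A)\,t^{|A|}\,\mathbb Eh^A .$$

Since $a\ge0$, the first term is at least $tg\langle w,a\rangle/2$.

For the second, put $Q=\langle h,h'\rangle$. Then $\sum_{|A|=j}(\mathbb Eh^A)^2\le\mathbb EQ^j/j!$. Since $t^2M\le1$, (P3) gives

$$\sum_{j\ge2}\frac{t^{2j}\,\mathbb EQ^j}{j!}\le(t^2M)^2\big(\mathbb Ee^{Q/M}-1\big)\le4t^4g^2M.$$

We also have $\sum_{A\ne\emptyset}\hat\varphi(A)^2\le1/4$. By Cauchy–Schwarz, the second term has absolute value at most $t^2g\sqrt M$. Take $t=\langle w,a\rangle/(4\sqrt M)$. ∎

The main step is that undirected cascades contain concealed pushes in every direction.

**Lemma 3.** *On an undirected network, for every unit vector $w\ge0$, the seed set drawn in steps 4–5 of Attack carries a concealed push along $w$ with $g=\gamma/12$ and $M=O(\log^7n)$.*

*Proof of Theorem 3.* The seeds do not depend on the votes in $J$, and conversions outside $J$ only help. By Lemmas 2 and 3, the advantage of Attack is $\Omega(\gamma\,\mathbb E\|a\|_2^2/\log^{7/2}n)$. Expanding $f$ in its Fourier series gives

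$$\mathbb E\|a\|_2^2=\sum_A\hat f(A)^2\,\Pr\big[|A\cap J|=1\big].$$

For each nonempty $A$, one of the densities $p=2^{-i}$ satisfies $1/4<p|A|\le1/2$. At that density, the probability of $|A\cap J|=1$ is $|A|p(1-p)^{|A|-1}\ge1/8$. Hence $\mathbb E\|a\|_2^2\ge\operatorname{Var}(f)/(8\lceil\log_22n\rceil)$, which proves the bound.

To run the attack, use sampling to find a nonnegative estimate of $a$ within distance $\epsilon$. Its direction $w$ satisfies $\langle w,a\rangle\ge\|a\|_2-2\epsilon$, and Lemma 3 applies to any $w$. If an estimate or Lemma 1 fails, the gain is still nonnegative. So polynomially many samples make the total loss at most $\delta$. ∎

### 4.3 Constructing the push

Set $g=\gamma/12$ and $\mu_0=\mu/18$, so that $g^2\le\min\{1,k\mu_0/8\}$.

The first part of the construction applies to any network and any intensities with $\pi_s\ge\frac18\Pr_{\mathcal D}[s\in S]$ and $\pi(V)\le k/4$. Let $R=R(\tilde S)$ and $q_v=\Pr[v\in R]$. Define weights, equal to zero outside $U$, by

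$$\xi_v=\frac{g^2w_v^2}{q_v},\qquad D_v=\frac{g^2w_v^2}{q_v^2}.$$

We will declare certain sets *good* and take

$$h_v=\frac{gw_v}{q_v}\,\mathbf 1\big[v\in R,\ R\text{ is good},\ |\tilde S|\le k\big].\tag{2}$$

Property (P1) is immediate. With $R'$ an independent copy of $R$ and $Q=\langle h,h'\rangle$, we also have

$$h_v\le\sqrt{D_v},\qquad \mathbb E\,\xi(R)=g^2,\qquad \mathbb EQ\le g^2,\qquad Q\le D(R\cap R')\,\mathbf 1[R'\text{ is good}].\tag{3}$$

**Lemma 4.** *Every voter has $q_v\ge\mu_0$. If $R$ is good with probability at least $1-\mu_0/4$, then (P2) holds.*

*Proof.* Fix the live edges and let $I$ be the set of nodes that reach $v$. The lottery $\mathcal D$ hits $I$ with probability at most $\min\{1,8\pi(I)\}$. The set $\tilde S$ hits it with probability $1-e^{-\pi(I)}\ge\frac19\min\{1,8\pi(I)\}$. Averaging gives $q_v\ge\mu_0$.

Generate $\tilde S$ by placing a Poisson$(\pi_s)$ number of tokens on each node $s$. Given that $I$ receives a token, the total number of tokens is stochastically at most $1+\text{Poisson}(k/4)$. Hence $\Pr[|\tilde S|>k\mid v\in R]\le1/4$. The event in (2) therefore has probability at least $q_v-q_v/4-\mu_0/4\ge q_v/2$. ∎

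We need two facts about finite undirected graphs with independent edges. Both are proved in the appendix. A *cluster* is a component of the live graph, and $\tau(a_1,\dots,a_d)$ is the probability that $a_1,\dots,a_d$ lie in one cluster.

**Lemma 5** (weighted form of a bound in [13]). *Fix nonnegative node weights and $m>0$. Suppose that the probability that some cluster has weight at least $m$ is at most $1/e$. Then, for each integer $j\ge1$, the probability that some cluster has weight at least $2jm$ is at most $e^{-j}$.*

**Lemma 6.** *Let $a_1,\dots,a_d$ be nodes, possibly repeated, with $d\ge2$. Suppose they carry numbers $q_a>0$ such that $\rho_{ab}=\tau(a,b)/(q_aq_b)$ lies in $[1,\bar\rho]$ for all pairs. Then*

$$\tau(a_1,\dots,a_d)^2\le\big((d-1)!\big)^4\,\bar\rho\,\prod_iq_{a_i}^2\ \max_T\prod_{ij\in T}\rho_{a_ia_j},$$

*where $T$ ranges over trees on $\{1,\dots,d\}$.*

*Proof of Lemma 3.* Form $G^+$ by adding a source node, joined to each $s$ by an edge that is live exactly when $s\in\tilde S$. The edges of $G^+$ are independent, and $R$ consists of the nodes connected to the source. Below, $\tau$ and $K_a$, the cluster of $a$, refer to $G^+$. By Harris's inequality for increasing events, $\tau(a,b)\ge\Pr[a,b\in R]\ge q_aq_b$. Thus $1\le\rho_{ab}\le\mu_0^{-2}$ for all voters $a,b$.

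Our choice of $g$ gives

$$\xi_v\le kw_v^2/8\le\pi_v.\tag{4}$$

Also $D_v=\xi_v/q_v\le4$. Indeed, if $\pi_v\le1$ then $q_v\ge\pi_v/2\ge\xi_v/2$, and otherwise $q_v\ge1/2$.

**Step 1: clusters have small $\xi$-weight.** Fix the live edges of $G$. By (4), a cluster $K$ of $G$ contains no seed with probability $e^{-\pi(K)}\le e^{-\xi(K)}$. If $\xi(K)\ge4$, it is at least $50$ times more likely to be seeded than not.

Now average over the edges. The expected number of seeded clusters of $G$ with weight at least $4$ is at most $\mathbb E\xi(R)/4\le1/4$. So an unseeded one exists with probability at most $1/200$. Moreover $\Pr[\xi(R)\ge4]\le1/4$. Lemma 5 therefore applies to $G^+$ with $m=4$, and gives $\Pr[\xi(R)\ge8j]\le e^{-j}$. For every voter $a$,

$$\mathbb E\big[\xi(K_a)\mathbf 1_{a\in R}\big]\le8\sum_{j\ge0}\min\{q_a,e^{-j}\}\le8q_a\big(\ln(1/\mu_0)+3\big).$$

For the case $a\notin R$, apply $\xi(K)e^{-\pi(K)}\le\pi(K)e^{-\pi(K)}\le1-e^{-\pi(K)}$ to the cluster of $a$ in $G$. This gives $\mathbb E[\xi(K_a)\mathbf 1_{a\notin R}]\le q_a$. Together,

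$$\sum_{b\in U}g^2w_b^2\,\rho_{ab}=\frac{\mathbb E\,\xi(K_a)}{q_a}\le\eta:=8\ln(1/\mu_0)+25 .\tag{5}$$

**Step 2: independent clusters overlap little.** Let $K$ and $K'$ range over the clusters of two independent samples of $G^+$. For $d\ge2$,

$$\mathbb E\sum_{K,K'}D(K\cap K')^d=\sum_{a_1,\dots,a_d\in U}\tau(a_1,\dots,a_d)^2\prod_iD_{a_i}.$$

Apply Lemma 6, use $D_aq_a^2=g^2w_a^2$, and replace the maximum by a sum over all $d^{d-2}$ trees. For a fixed tree, sum out one leaf at a time using (5). Each leaf contributes at most $\eta$, and the last index contributes $g^2\le1$. The expectation is therefore at most $\mu_0^{-2}(d^5\eta)^d$.

Take $d=\lceil\ln(12/\mu_0^3)\rceil$ and $m=ed^5\eta=O(\log^6n)$. By Markov's inequality,

$$\Pr\big[D(K\cap K')\ge m\text{ for some }K,K'\big]\le\mu_0/12.\tag{6}$$

**Step 3: exponential tails.** Call a fixed set $B$ good if, with probability at least $1-1/e$, every cluster $K$ of $G^+$ has $D(K\cap B)<m$. By (6) and Markov's inequality, $R$ fails to be good with probability at most $e\mu_0/12\le\mu_0/4$. Lemma 4 gives (P2).

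Condition on a good $R'$ and apply Lemma 5 to the weights $D\mathbf 1_{R'}$. By (3), $\Pr[Q\ge2jm]\le e^{-j}$. Set $M=2j_0m$ with $j_0=\lceil C\ln n\rceil$. Using $e^y-1\le ye^y$,

$$M\big(\mathbb Ee^{Q/M}-1\big)\le\mathbb E\big[Qe^{Q/M}\big]\le eg^2+M\sum_{i\ge1}(i+1)e^{i+1-ij_0}.$$

Since $g^2\ge1/(144n)$, the last term is at most $g^2$ when $C$ is a large enough constant. This proves (P3), with $M=O(\log^7n)$. Finally, $h_v\le2\le\sqrt M$. ∎

### 4.4 Repeated messages

Suppose the attacker sends $r$ messages. Each has at most $k$ seeds and an independent cascade, and the attacker sees the current preferences before each one.

**Theorem 4.** *On an undirected network, against any balanced rule, some $r$-message attack wins with probability at least $1-O(\log^{9/2}n/(\gamma r))$. Against the committee of Theorem 2, every $r$-message attack has advantage $O(r\gamma\log^2n)$.*

*Proof.* Let $F_0=f$ and $F_{i+1}(x)=\max_{|S|\le k}\mathbb EF_i(x^{R(S)})$. Then $F_i$ is the optimal probability of victory with $i$ messages. It is nondecreasing, and it equals $1$ wherever $f$ does.

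Write $\epsilon_i=1-\mathbb EF_i$, so that $\operatorname{Var}(F_i)\ge\epsilon_i^2/2$. Theorem 3 applied to $F_i$ gives $\epsilon_{i+1}\le\epsilon_i-\beta\epsilon_i^2$, with $\beta=\Omega(\gamma/\log^{9/2}n)$. Hence $\epsilon_r\le1/(\beta r)$.

For the committee, $r$ messages reach at most $rb$ members in expectation. Substitute this for $b$ in (1). ∎

We do not claim that this multi-message attack runs in polynomial time.

### 4.5 Directed networks

Lemmas 5 and 6 rely on symmetry. For directed networks we instead use the number of rounds that the cascade needs. Define $\mu_L$ and $\gamma_L$ as before, counting only nodes reached within $L\ge1$ steps.

**Theorem 5.** *On every directed network and for every $L$, every rule $f$ satisfies*

$$\operatorname{Adv}_k(f)=\Omega\Big(\frac{\gamma_L\operatorname{Var}(f)}{L\log^{3/2}n}\Big).$$

*Given oracle access to $f$, this is attainable, less an additive $\delta$, in time $\operatorname{poly}(n,1/\delta)$.*

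On an acyclic network of depth $L$ we have $\gamma_L=\gamma$. If all edge probabilities are $0$ or $1$, we may pass to the transitive closure and take $L=1$. The dependence on depth cannot be removed in general.

**Theorem 6.** *For every large odd $T$, there is a directed acyclic network with $\operatorname{poly}(T)$ nodes, not all of them voters, and depth $O(T\log T)$, with the following property. For $k=1$ we have $\gamma=\Omega(T^{-1/2})$, but majority vote has advantage $O(T^{-1}\log T)$.*

Both proofs are in the appendix.

## 5 Multiple candidates

Now let the candidates be $c_*,c_1,\dots,c_\ell$, and let voters have independent uniform rankings. As in [21], a constructive message moves $c_*$ up one place and a destructive message moves it down one place. Let $f$ be the probability that $c_*$ wins, and assume that moving $c_*$ up never decreases $f$. The advantage is the increase in $\mathbb Ef$ under constructive control, or the decrease under destructive control.

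A rule can be immune for a trivial reason. For example, it may elect $c_*$ exactly when most voters prefer $c_1$ to $c_2$. We therefore measure how much the position of $c_*$ matters. Let $O$ record each voter's order of the other candidates, and put

$$\operatorname{Var}_*(f)=\mathbb E\operatorname{Var}(f\mid O).$$

**Theorem 7.** *The following hold for both constructive and destructive control.*

1. *On an undirected network, every such rule allows advantage $\Omega\big(\gamma\operatorname{Var}_*(f)/(\ell^2\log^{9/2}n)\big)$.*
2. *For fixed $\ell$ and any network, plurality vote in the committee of Theorem 2 has $\operatorname{Var}_*(f)=\Omega(1)$ and advantage $O(\gamma\log^2n)$. The constants depend on $\ell$.*

*Proof.* (1) The positions of $c_*$ are independent and uniform on $\{1,\dots,\ell+1\}$, and they are independent of $O$. For each voter, toss a fair coin to choose between the pairings $\{1,2\},\{3,4\},\dots$ and $\{2,3\},\{4,5\},\dots$. Leftover positions form singleton blocks. Let $\mathcal F$ record $O$, the coins, and the block containing each voter's position.

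Given $\mathcal F$, the voters in two-element blocks hold independent uniform bits, and $f$ is monotone in those bits. A constructive message moves such a voter to the better position of the block or beyond. By Theorem 3, the advantage is $\Omega(\gamma\,\mathbb E\operatorname{Var}(f\mid\mathcal F)/\log^{9/2}n)$.

Resampling a position within a randomly chosen block is a walk $P$ on the path that moves to each neighbor with probability $1/4$. Its eigenvalues are nonnegative, and its spectral gap is $\sin^2\frac{\pi}{2(\ell+1)}\ge(\ell+1)^{-2}$. The tensor power $P^{\otimes U}$ has the same gap. Hence

$$\mathbb E\operatorname{Var}(f\mid\mathcal F)=\mathbb E_O\big\langle f,(I-P^{\otimes U})f\big\rangle\ge\frac{\operatorname{Var}_*(f)}{(\ell+1)^2}.$$

For destructive control, reverse the positions and replace $f$ by $1-f$.

(2) The vote difference between $c_*$ and a fixed rival is a sum of $|H|$ independent, identically distributed, nonconstant variables. It takes any given value with probability $O(|H|^{-1/2})$. By a union bound, so does the margin against the leading rival. Each reached member changes that margin by at most $2$, so the argument for (1) in Section 4.1 bounds the advantage.

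Let $N$ be the number of members who rank $c_*$ first. It is independent of $O$, so Cauchy–Schwarz gives $\operatorname{Var}_*(f)\ge\operatorname{Cov}(f,N)^2/\operatorname{Var}(N)$. By the central limit theorem, the right side tends to $(\mathbb E\max_jZ_j)^2/(\ell+1)^2>0$ as $|H|\to\infty$, where $Z$ is the Gaussian limit of the standardized vote counts. For each fixed committee size, $\operatorname{Var}_*(f)>0$, because $c_*$ wins when ranked first by all members and loses when ranked last by all. So $\operatorname{Var}_*(f)$ is bounded below uniformly in $|H|$. ∎

## 6 Conclusion

For uniformly random preferences on an undirected network, the protection that a balanced monotone rule can offer against social influence is determined by $k\mu$, up to polylogarithmic factors. This quantity can be approximated in polynomial time. When it is small enough, a committee vote is secure. When it reaches one, every such rule concedes an inverse-polylogarithmic advantage to one message, and near-certain victory to polylogarithmically many. The committee gives up equal participation, so its main use is as a benchmark for other rules.

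Two questions remain open. We do not know whether a single message with polylogarithmically more seeds gives near-certain victory once $k\mu\ge1$. We also do not know which parameter replaces $\gamma$ on deep directed networks.

## Appendix A: Proofs

### Proof of Lemma 1

Run multiplicative weights over the voters. In round $t$, given the current distribution $u^t$, use greedy influence maximization [16] to choose $S_t$ within a factor $0.6$ of $\max_{|S|\le k}\sum_vu^t_v\sigma_v(S)$. Charge voter $v$ the loss $\sigma_v(S_t)$. After polynomially many rounds, the average regret is at most $1/(100n)\le\mu/100$.

Let $\alpha$ be the average loss, $u$ the average of the $u^t$, and $\mathcal D$ the uniform lottery on the $S_t$. Then

$$\alpha\ge0.6\max_{|S|\le k}\sum_vu_v\sigma_v(S)\ge0.6\mu,\qquad \mu\ge\min_v\mathbb E_{\mathcal D}\,\sigma_v(S)\ge\alpha-\mu/100.$$

Take $\bar\mu=\alpha/0.6$. The claims hold with slack $\Omega(1/n)$, which absorbs the error from estimating $\sigma_v$ by sampling. ∎

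### Proof of Lemma 5

The hypothesis forces every node to have weight less than $m$. Take a rooted spanning tree of a cluster of weight at least $2jm$. Choose a deepest node $v$ whose subtree has weight at least $m$. Add the child subtrees of $v$ to $v$, one at a time, until the weight reaches $m$. This yields a tree with weight in $[m,2m)$. Delete those child subtrees, keep $v$, and repeat.

Each step removes weight less than $2m$, so we obtain $j$ edge-disjoint live trees of weight at least $m$. The van den Berg–Kesten inequality [4] says that the probability that increasing events occur on disjoint edge sets is at most the product of their probabilities. Here that product is at most $e^{-j}$. ∎

### Proof of Lemma 6

We may assume the nodes are distinct, by attaching copies along edges that are always live. Call them terminals.

We use the following inequality [10, Theorem 4.3]. Reveal edges adaptively, and complete the revealed edges to two configurations $\omega_1,\omega_2$ by two independent samples of the rest. Let $E_1,E_2$ be increasing events. The probability that each $E_i$ has a witness in $\omega_i$, with the two witnesses sharing no revealed edge, is at most $\Pr[E_1]\Pr[E_2]$.

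**A recursion.** Following the method of [10, 14], we show that for every set $A$ of at least three terminals and every $o\in A$,

$$\tau(A)\le\sum_{a\in A\setminus\{o\}}\Big(\tau(A\setminus\{a\})\sum_{(A_1,A_2)}\tau(A_1\cup\{a\})\,\tau(A_2\cup\{a\})\Big)^{1/2}.\tag{7}$$

The inner sum is over ordered partitions of $A\setminus\{a\}$ into two nonempty sets.

Run depth-first search from $o$, revealing an edge only when it leads from the current node to an unvisited one. Stop as soon as all but one element of $A$ have been visited, or when the search ends. Let $E_a$ be the event that exactly $A\setminus\{a\}$ has been visited. Then $\Pr[E_a]\le\tau(A\setminus\{a\})$, and if $A$ is connected, some $E_a$ occurs.

On $E_a$, let $b\ne o$ be the last element of $A$ found, and let $P$ be the path from $o$ to $b$ in the search tree. Every edge from a visited node outside $P$ to an unvisited node has been revealed and is dead. So $A$ is connected exactly when $a$ is joined to $P$ by unrevealed live edges. By Cauchy–Schwarz,

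$$\Pr[E_a,\ A\text{ connected}]^2\le\Pr[E_a]\cdot\Pr[E_a,\ A\text{ connected in both }\omega_1\text{ and }\omega_2].$$

On the last event, let $z_i\in P$ be a node to which $a$ is joined by unrevealed edges in $\omega_i$. Suppose $z_1$ is no farther from $o$ than $z_2$; the other case is symmetric. Let $T_2$ consist of $z_2$ and the branch of the search tree below it that contains $b$. If $z_2=b$, let $T_2=\{b\}$. Let $T_1$ be the rest of the tree, including $z_2$.

The two trees are edge-disjoint, with $o,z_1\in T_1$ and $b,z_2\in T_2$. Partition $A\setminus\{a\}$ into $A_1\subseteq T_1$ and $A_2\subseteq T_2$, with $o\in A_1$ and $b\in A_2$. Then $A_i\cup\{a\}$ is connected in $\omega_i$ using only $T_i$ and unrevealed edges. The quoted inequality and a union bound over partitions give (7).

**Solving the recursion.** For $s\ge0$, join two terminals when $\ln\rho_{ab}>s$, and call the components of this graph *classes*. For a set $A$ of at least two terminals, let $\nu_s(A)$ be the number of classes it meets, except that $\nu_s(A)=0$ if it meets only one. For the sets in (7) we claim that

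$$\nu_s(A\setminus\{a\})+\nu_s(A_1\cup\{a\})+\nu_s(A_2\cup\{a\})\ge2\nu_s(A).\tag{8}$$

We may assume that $A$ meets $N\ge2$ classes. Let $A_i\cup\{a\}$ meet $N_i$ classes, so that $N_1+N_2\ge N+1$.

- Suppose $a$ is the only element of $A$ in its class. Then $N_1,N_2\ge2$, which suffices if $N=2$. If $N\ge3$, the first term adds $N-1$.
- Otherwise the first term equals $N$. Either $N_1,N_2\ge2$, or one of them is $1$ and the other is $N$. In both cases the remaining terms add at least $N$.

This proves (8). Now define

$$\Phi(A)=\prod_{v\in A}q_v\cdot\exp\Big(\frac12\int_0^\infty\big(|A|-\nu_s(A)\big)\,ds\Big).$$

Every element of $A$ lies in exactly two of the three sets on the left of (8). Hence

$$\Phi(A\setminus\{a\})\,\Phi(A_1\cup\{a\})\,\Phi(A_2\cup\{a\})\le\Phi(A)^2.$$

We prove $\tau(A)\le((|A|-1)!)^2\,\Phi(A)$ by induction. For a pair $\{a,b\}$, the integrand is nonnegative and equals $2$ when $s<\ln\rho_{ab}$. Thus $\Phi\ge q_aq_b\rho_{ab}=\tau(a,b)$. For $|A|=r+1\ge3$, the recursion (7) gives

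$$\frac{\tau(A)}{\Phi(A)}\le r\,(r-1)!\,\Big(\sum_{j=1}^{r-1}\binom rj\big(j!\,(r-j)!\big)^2\Big)^{1/2}=(r!)^2\Big(\sum_{j=1}^{r-1}\binom rj^{-1}\Big)^{1/2}\le(r!)^2 .$$

Finally, let $A$ be the set of all $d$ terminals, and let $N_s$ be the number of classes at level $s$. Then $d-\nu_s(A)=(d-N_s)+\mathbf 1[N_s=1]$. A maximum spanning tree for the weights $\ln\rho$ has exactly $d-N_s$ edges of weight above $s$, so the first part integrates to the weight of that tree. The second part integrates to at most $\ln\bar\rho$. Squaring the bound on $\tau(A)$ proves the lemma. ∎

### Proof of Theorem 5

In this proof, $R(\cdot)$, $\mu$ and $\gamma$ refer to the first $L$ steps. Later conversions only help the attacker. Lemmas 1 and 4 and the relations (3) hold unchanged.

**A moment bound.** Let $y\ge0$ be node weights with $\mathbb E\,y(R(\{s\}))\le m$ for every node $s$. We claim that

$$\mathbb E\,e^{\lambda y(R)}\le e^{2\lambda\,\mathbb Ey(R)}\qquad\text{for }0\le\lambda\le\frac1{4m(L+1)}.\tag{9}$$

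Let $F_i$ be the set of nodes first reached at step $i$, so $F_0=\tilde S$. Let $Y_i=\mathbb E[y(R)\mid F_0,\dots,F_i]$ and $Y_{-1}=\mathbb Ey(R)$. Given the earlier steps, nodes join $F_i$ independently, and

$$Y_i=y(F_0\cup\dots\cup F_{i-1})+Z(F_i).$$

Here $Z(F)$ is the expected weight reached from $F$ within $L-i$ steps after the earlier nodes are deleted. This function is nonnegative, monotone and submodular, with marginal values at most $m$.

Any such function of a product random set satisfies $\mathbb Ee^{\theta Z}\le\exp\big(\frac{e^{\theta m}-1}{m}\mathbb EZ\big)$ [5, 20]. So for $0\le\theta m\le1$,

$$\mathbb E\big[e^{\theta Y_i}\mid F_0,\dots,F_{i-1}\big]\le e^{\theta(1+\theta m)Y_{i-1}}.$$

Iterate from $i=L$ down to $i=0$, starting with $\theta=\lambda$. The parameter stays below $2\lambda$, because $(1+2\lambda m)^{L+1}\le e^{1/2}<2$. This proves (9).

**Choosing the intensities.** We replace step 4 of Attack. Start with $\pi_s=\frac18\Pr_{\mathcal D}[s\in S]$. The potential $\Psi=\sum_vg^2w_v^2/q_v$ is then at most $g^2/\mu_0\le k/8$. Its rate of decrease in $\pi_s$ is

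$$\Gamma_s=\sum_vD_v\Pr\big[v\in R(\{s\}),\ v\notin R\big].$$

Spend a further intensity $k/8$ in equal increments $\epsilon\le1/(180n)\le\mu_0/10$, each on a node maximizing $\Gamma_s$. During an increment, each $q_v$ grows by a factor of at most $1.1$, and each probability in $\Gamma_s$ is multiplied by at least $e^{-\epsilon}$. So $\Psi$ falls by at least $\epsilon\Gamma_s/2$. Since $\Psi\ge0$, some iterate has $\max_s\Gamma_s\le2$.

Use the iterate with the smallest maximum. Allowing for sampling error, it satisfies $\max_s\Gamma_s\le3$. Taking $s=v$ gives $D_v(1-q_v)\le3$. Together with $D_v\le q_v^{-2}$, this gives $D_v\le6$.

**The push.** For every node $s$ and set $B$, the bound on $\Gamma_s$ gives

$$\mathbb E\,D\big(B\cap R(\{s\})\big)\le\xi(B)+3,\qquad \mathbb E\,\xi\big(R(\{s\})\big)\le g^2+3\le4.$$

The second inequality uses $\xi\le D$.

Call $B$ good if $\xi(B)\le m_1:=16(L+1)\ln(4e/\mu_0)$. By (9) with $y=\xi$ and $m=4$, the set $R$ is good with probability at least $1-\mu_0/4$. So the vector (2) satisfies (P2).

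Set $M=4(m_1+3)(L+1)=O(L^2\log n)$. For good $B$, apply (9) with $y=D\mathbf 1_B$ and $m=m_1+3$:

$$\mathbb E\,e^{D(R\cap B)/M}\le e^{2\xi(B)/M}\le1+4\xi(B)/M.$$

Averaging over $B=R'$ and using (3) proves (P3). The proof of Theorem 3 now applies with this value of $M$. ∎

### Proof of Theorem 6

Let $\alpha=1+1/T$, and let $L$ be the least integer with $\alpha^L\ge T$. For large $T$ we have $\alpha^L\le2T$ and $L=O(T\log T)\le T^2$.

Take layers $0,\dots,L$, each with $W=T^5$ nonvoting nodes. Each node has an edge of probability $\alpha/W$ to every node of the next layer. There are $T^2$ voters, and each node of layer $L$ has an edge of probability $p=1/(8T^2)$ to every voter.

**Lower bound on $\mu$.** Seed a node of layer $0$, and let $Z_i$ count the reached nodes of layer $i$. This process is dominated by a branching process with Binomial$(W,\alpha/W)$ offspring, so $\mathbb EZ_i^2\le2T\alpha^{2i}$. By inclusion–exclusion,

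$$\mathbb EZ_{i+1}\ge\alpha\,\mathbb EZ_i-\frac{\alpha^2}{2W}\,\mathbb EZ_i^2 .$$

Hence $\mathbb EZ_L\ge\alpha^L(1-LT\alpha^L/W)\ge\alpha^L/2$. Each voter is reached with probability at least

$$p\,\mathbb EZ_L-\tfrac12p^2\,\mathbb EZ_L^2\ge p\alpha^L/4\ge\frac1{32T}.$$

So $\gamma=\Omega(T^{-1/2})$.

**Upper bound on the advantage.** Let $s_j$ be the probability that the branching process survives $j$ generations. Then

$$s_{j+1}=1-(1-\alpha s_j/W)^W\le\alpha s_j(1-\alpha s_j/8).$$

Therefore $1/s_{j+1}\ge1/(\alpha s_j)+1/8$, and $s_T\le8e/T$. A seed in layer $L-T$ or earlier thus reaches a voter with probability at most $8e/T$.

Every other seed reaches at most $\max\{1,epT^2\}=1$ voter in expectation. For those seeds, use the calculation in (1) with $b=1$ and $|H|=T^2$. The total advantage is $O(T^{-1}\log T)$. ∎
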